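\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtcolorbox{questionbox}{colback=blue!4,colframe=blue!50!black,boxrule=0.6pt}
\newcommand{\C}{\mathbb C}
\newcommand{\Lin}{\mathcal L}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ii}{\mathrm i}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\braket}[2]{\langle #1\mid #2\rangle}

\title{Reachable Subspaces, a Determinant, and the\\
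Finite-Memory Barrier in Quantum Uncoupled Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a conjugation game, Bob's dominant strategy is a pure quantum state and
Alice's best response is the transpose of that state. Vlatakis-Gkaragkounis
and Xiong recently proved that if Alice has a finite-dimensional memory and
processes copies of Bob's state with a fixed channel, then there is a pure
qubit target whose transpose she fails to learn. Their proof combines the
spectral theory of power-bounded maps, the Baire category theorem, state
estimation, and the optimal universal-NOT bound. We give a proof of about a
page that needs none of these. It uses the Kraus form of a channel, one
convergent subsequence, and one determinant, and it shows that Alice fails on
almost every target. As a by-product, we find all families of pure qubit
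targets that finite memory can learn: they are those that lie on one circle of
the Bloch sphere, up to finitely many exceptions.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Can players who do not know each other's payoffs find a Nash equilibrium by
repeated play? Learning rules subject to this restriction are called
\emph{uncoupled}, and Hart and Mas-Colell~\cite{HM} showed that a broad class
of them must fail in some games.

\paragraph{Uncoupled dynamics in quantum games.}
Vlatakis-Gkaragkounis and Xiong~\cite{VX} posed the question for players who
observe each other only through copies of quantum states. In their
\emph{conjugation games}, Bob wants to play a pure target $P$, and Alice wants
to play the transpose of whatever Bob plays. They show that a memoryless Alice
fails on a family of four targets, and that a classical label is enough memory
for any finite family. Their final and most demanding result, which we take as
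their main theorem, is the \emph{finite-memory barrier}
\cite[Theorem~6.1]{VX}: no autonomous learner with a finite-dimensional
register converges to $P^\top$ for all pure qubit states $P$.

\paragraph{The known proof.}
The only earlier proof of the barrier that we know is the original one, which
compares two rates. A spectral decomposition and a recurrence argument show
that a successful learner converges exponentially fast on each target. Baire's
theorem makes the rate uniform on an open set. An estimation procedure, a net
of rotations, and Hoeffding's inequality then yield a device with
exponentially small error on the whole sphere. This violates the
universal-NOT theorem of Bu\v{z}ek, Hillery, and Werner~\cite{BHW}, by which
the average error from $N$ copies is at least $1/(N+2)$. The statement of the
barrier, however, involves no rate.

\begin{questionbox}
\textbf{Question:} \emph{Does the finite-memory barrier follow from linear
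algebra, without estimating how fast any learner or any transposition device
converges?}
\end{questionbox}

\subsection{Our contributions}

We show that it does. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{3.3cm}
>{\raggedright\arraybackslash}p{6.1cm}
>{\raggedright\arraybackslash}p{5.4cm}@{}}
\toprule
Task & Proof in \cite[Section~6]{VX} & Proof in Section~\ref{sec:barrier}\\
\midrule
Analyze one target & Jordan form, Gelfand's formula, recurrence on a torus
 & one convergent subsequence\\
\addlinespace
Relate different targets & Baire category, state estimation, a net of
 rotations, Hoeffding's inequality & one determinant $p(z,w)$\\
\addlinespace
Conclude & twirling and the optimal universal-NOT theorem
 & if $p\neq0$, then $p(z,\bar z)\not\equiv0$\\
\addlinespace
Outcome & failure on some target & failure on almost every target\\
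\bottomrule
\end{tabular}
\caption{Two proofs of the finite-memory barrier, under the same hypotheses.}
\label{tab:compare}
\end{table}

\paragraph{A short proof of the finite-memory barrier.}
Our main contribution is the proof of Theorem~\ref{thm:barrier}. Write the
target as the ray of $\ket0+z\ket1$, so that transposition becomes
$z\mapsto\bar z$. From the Kraus operators of an arbitrary learner we build a
nonzero polynomial $p(z,w)$ such that $p(z,\bar z)=0$ whenever the learner
succeeds on $z$. Such an equation holds only on a set of measure zero. As
in~\cite{VX}, the register, the number of copies per round, the update and
readout channels, and the initial state are all arbitrary. The consequence for
Nash convergence follows at once (Corollary~\ref{cor:games}).

\paragraph{Two complements.}
Neither of the following is used in that proof. First, the same determinants
show that a family of pure qubit targets can be learned with finite memory
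exactly when all but finitely many of its members lie on one circle
(Theorem~\ref{thm:circle}). Second, so that both barriers of~\cite{VX} for
conjugation games have short proofs in one place, we condense their argument
for memoryless learners (Theorem~\ref{thm:memoryless}). There the method is
theirs, and we only remove a case analysis.

\subsection{Further related work, organization, and AI disclosure}

\paragraph{Further related work.}
Miyazaki, Soeda, and Murao~\cite{MSM} proved that finitely many copies of an
unknown state cannot be conjugated exactly, even with heralded failure. They
too set an exponential rate against the bound of~\cite{BHW}. The closest
precedent for our method is the quantum-to-quantum Bernoulli factory of Jiang,
Zhang, and Sun~\cite{JZS} (see also~\cite{Hoch}), in which the amplitude ratio
of an exactly prepared qubit is a rational function of that of the input. We
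borrow the observation that each measurement branch depends algebraically on
the input amplitude. Those results concern protocols that stop and announce an
exact output. A learner need never stop or be exactly right, and
Lemma~\ref{lem:lock} and the determinant are what handle this difference.

The reachable subspace of a channel is a standard object in the verification
of quantum Markov chains~\cite{YY,YFYY}. Our determinant is a minor of a
Hankel-type matrix, as used in the realization theory of automata~\cite{CP},
and treating $z$ and $\bar z$ as independent variables is the classical device
of polarization. Concerning circles, Ghosh, Roy, and Sen~\cite{GRS} showed that
great circles are the largest sets of qubit states that can be flipped
deterministically from one copy. One step in Theorem~\ref{thm:circle} is the
classical argument that a curve with a rational Schwarz function is a line or
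a circle~\cite{Davis}.

\paragraph{Organization.}
Section~\ref{sec:prelim} sets out the model, and Section~\ref{sec:warmup}
treats memoryless learners. Section~\ref{sec:barrier} proves the finite-memory
barrier and can be read directly after Section~\ref{sec:prelim}.
Section~\ref{sec:circle} describes the learnable families, and
Section~\ref{sec:conclusion} lists two open directions.

\paragraph{Disclosure of AI use.}
This paper, including its proofs, was produced by an AI system. The proofs
have not been refereed or formally verified.

\section{Preliminaries}\label{sec:prelim}

We recall the model of~\cite{VX} and three facts about positive matrices.
Every Hilbert space $H$ has finite dimension, $\Lin(H)$ denotes its linear
operators, and transposes and conjugates refer to the computational basis.

\paragraph{Quantum states.}
A state is a positive semidefinite operator of trace one. It is pure if it
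equals $xx^\dagger$ for a unit vector $x$. We write $\ran$ for the range of an
operator.
\begin{itemize}
\item[(F1)] The range of a finite sum $\sum_k y_ky_k^\dagger$ is the span of
the $y_k$, because its kernel is their orthogonal complement. Hence the range
of a sum of positive semidefinite operators is the sum of their ranges.
\item[(F2)] If $S\succeq0$ and $x\in\ran S$, then $xx^\dagger\preceq cS$ for
some $c$. Indeed, write $x=S^{1/2}y$ and take $c=\|y\|^2$.
\item[(F3)] Let $\rho$ be a state and $Q$ a pure state. If
$\ran\rho\subseteq\ran Q$, and in particular if $\rho\preceq cQ$ for some $c$,
then $\rho=Q$.
\end{itemize}

\paragraph{Quantum channels.}
A channel is a completely positive, trace-preserving linear map. It sends
states to states and preserves the order $\preceq$. Every channel has a
\emph{Kraus form} $\Phi(X)=\sum_iA_iXA_i^\dagger$, a finite sum with
$\sum_iA_i^\dagger A_i=I$~\cite{Choi}. Equivalently,
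$\Phi(X)=\Tr_E[UXU^\dagger]$ for the \emph{Stinespring isometry}
$U=\sum_iA_i\otimes\ket i$, where the $\ket i$ are an orthonormal basis of $E$.
We use no other result from quantum information theory.

\paragraph{Conjugation games.}
Alice and Bob choose states $\rho$ and $\sigma$ on $\C^d$. In the game $G_P$
with pure target $P$, Alice receives $\Tr[\rho\sigma^\top]$ and Bob receives
$\Tr[P\sigma]$. For pure $Q$, the only state maximizing $\Tr[Q\,\cdot\,]$ is
$Q$. So $P$ is strictly dominant for Bob, and $(P^\top,P)$ is the only Nash
equilibrium. Alice's payoff function does not involve $P$, and
\emph{uncoupledness} therefore requires her to use one rule for all targets.

\paragraph{Finite-memory learners.}
Let $d=2$. A \emph{learner} consists of a register $H$, an initial state
$\Psi_0$ on $H$, an integer $b\ge1$, and two channels
\[
 \mathcal A:\Lin\bigl(H\otimes(\C^2)^{\otimes b}\bigr)\to\Lin(H),
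 \qquad R:\Lin(H)\to\Lin(\C^2),
\]
none of which depends on the target. The update $\mathcal A$ consumes $b$
copies of Bob's state and is the same in all rounds, that is, the rule is
\emph{autonomous}. The readout $R$ produces Alice's strategy. If Bob always
plays $P$, then her register and her strategy at time $t$ are
\begin{equation}\label{eq:model}
 \Psi_t(P)=F_P^{\,t}(\Psi_0),\qquad \Sigma_t(P)=R(\Psi_t(P)),
 \qquad\text{where } F_P(X)=\mathcal A(X\otimes P^{\otimes b}).
\end{equation}
We say that the learner \emph{learns} $P$ if $\Sigma_t(P)\to P^\top$.

\section{Warm-Up: The Barrier for Memoryless Channels}\label{sec:warmup}

A memoryless Alice keeps only her strategy, and updates it by
$\rho_{t+1}=\Phi(\rho_t\otimes\sigma_t)$. Let $d=2^n$, and let $\mathcal S_n$
be the set of $n$-fold tensor products of $\ket0$, $\ket1$,
$\ket+=(\ket0+\ket1)/\sqrt2$, and $\ket{{+\ii}}=(\ket0+\ii\ket1)/\sqrt2$. We
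run the overlap argument of~\cite{VX} with a basis that has nonzero overlap
with every target, which treats all targets and all $n$ together.

\begin{theorem}[{Memoryless barrier \cite[Theorems~4.2 and~4.6]{VX}}]
\label{thm:memoryless}
Suppose that a channel $\Phi:\Lin(\C^d\otimes\C^d)\to\Lin(\C^d)$ satisfies
$\Phi(P^\top\otimes P)=P^\top$ for all $P=\psi\psi^\dagger$ with
$\psi\in\mathcal S_n$. Then $\Phi$ is the partial trace $\Tr_B$ over Bob's
system. Consequently, autonomous memoryless uncoupled dynamics cannot reach
equilibrium in the limit from all initial profiles in all of these $4^n$ games.
\end{theorem}

\begin{proof}
Let $U$ be a Stinespring isometry of $\Phi$. A unit vector with a pure
marginal is a product, so
$U(\bar\psi\otimes\psi)=\bar\psi\otimes e_\psi$ for unit vectors $e_\psi$. The
products of $\ket+$ and $\ket{{+\ii}}$ form a basis
$\mathcal B\subseteq\mathcal S_n$, and $\braket\beta\psi\ne0$ for all
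$\beta\in\mathcal B$ and $\psi\in\mathcal S_n$. Since $U$ preserves inner
products, cancelling $\braket{\bar\beta}{\bar\psi}$ gives
$\braket{e_\beta}{e_\psi}=\braket\beta\psi$.

Define a linear map $W$ by $W\beta=e_\beta$ on $\mathcal B$. The last identity
says that $W^\dagger e_\psi=\psi$. Taking $\psi\in\mathcal B$ gives
$W^\dagger W=I$. For any $\psi\in\mathcal S_n$, the unit vectors $W\psi$ and
$e_\psi$ then have inner product $1$, so they are equal. Thus $U$ agrees with
$I\otimes W$ on every $\bar\psi\otimes\psi$. These vectors span
$\C^d\otimes\C^d$: their coordinates are the entries of the projectors
$\psi\psi^\dagger$, which are the tensor products of four matrices that span
$\Lin(\C^2)$. Hence $U=I\otimes W$ and $\Phi=\Tr_B$.

If play converges to equilibrium in every game, then continuity gives the
hypothesis on $\Phi$. But then $\rho_t=\rho_0$ for all $t$, and convergence
fails from any $\rho_0\ne P^\top$.
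\end{proof}

\section{The Barrier for Finite Quantum Memory}\label{sec:barrier}

Section~\ref{sec:overview} states the theorem and the two ideas of its proof.
Section~\ref{sec:lock} studies a single target, and Section~\ref{sec:det} lets
the target vary and completes the proof.

\subsection{Overview and main ideas}\label{sec:overview}

\begin{theorem}[Finite-memory barrier]\label{thm:barrier}
Every learner $(H,\Psi_0,b,\mathcal A,R)$ has a pure qubit target $P$ with
$\Sigma_t(P)\not\to P^\top$. Moreover, the targets that it learns form a set of
measure zero on the Bloch sphere.
\end{theorem}

The first sentence is \cite[Theorem~6.1]{VX}.

\paragraph{Idea 1: a pure limit leaves an exact trace.}
Suppose that Alice's strategy tends to a pure state $Q$. Then the subspace
explored by her register contains a vector from which she would play exactly
$Q$ forever, and it contains no such vector for any other pure state. The limit
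can therefore be recognized by whether a system of linear equations has a
nonzero solution.

\paragraph{Idea 2: the equations do not involve conjugation.}
The coefficients of this system are polynomials in the amplitude $z$ of the
target and the amplitude $w$ of the proposed limit. A learner that always
succeeded would make the system singular exactly when $w=\bar z$. But a
polynomial that vanishes whenever $w=\bar z$ vanishes everywhere.

\subsection{A pure limit is witnessed by a locked vector}\label{sec:lock}

Fix a target $P$, and omit it from the notation in~\eqref{eq:model}. The
\emph{reachable subspace} is
\[
 M=\sum_{t\ge0}\ran\Psi_t\subseteq H .
\]
Call a unit vector $x\in H$ \emph{locked on} a pure state $Q$ if
$R(F^t(xx^\dagger))=Q$ for every $t\ge0$.

\begin{lemma}[Locked vectors]\label{lem:lock}
Suppose that $\Sigma_t$ converges to a pure state $Q$. Then
\begin{enumerate}
\item some unit vector of $M$ is locked on $Q$, and
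\item no unit vector of $M$ is locked on any other pure state.
\end{enumerate}
\end{lemma}

\begin{proof}
By compactness, a subsequence $\Psi_{t_n}$ converges to a state $\omega$. Then
$\ran\omega\subseteq M$, and $R(F^t(\omega))=\lim_n\Sigma_{t_n+t}=Q$ for every
$t$. Take a unit vector $x\in\ran\omega$. By (F2), $xx^\dagger\preceq c\,\omega$
for some $c$, so $R(F^t(xx^\dagger))\preceq c\,Q$ for every $t$. By (F3), $x$ is
locked on $Q$.

Now let $x\in M$ be locked on $Q'$. By (F1) and (F2),
$xx^\dagger\preceq c\,(\Psi_0+\dots+\Psi_N)$ for some $c$ and $N$. Hence
\[
 Q'=R(F^t(xx^\dagger))\preceq c\,(\Sigma_t+\dots+\Sigma_{t+N})
 \qquad\text{for every }t .
\]
Letting $t\to\infty$ gives $Q'\preceq c\,(N+1)\,Q$, so $Q'=Q$ by (F3).
\end{proof}

\subsection{From locked vectors to a vanishing determinant}\label{sec:det}

For $z,w\in\C$, put
\[
 \xi_z=\ket0+z\ket1,\qquad
 P_z=\frac{\xi_z\xi_z^\dagger}{1+|z|^2},\qquad
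 \lambda_w=\bra1-w\bra0 .
\]
The map $z\mapsto P_z$ is the stereographic parametrization of the pure states
other than $\ket1\bra1$. We have $P_z^\top=P_{\bar z}$ and
$\ker\lambda_w=\C\xi_w$. We write $F_z$ and $M_z$ for the channel and the
reachable subspace of the target $P_z$.

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Let $Z=\{z\in\C:\Sigma_t(P_z)\to P_{\bar z}\}$. It suffices to show that $Z$
has measure zero, and we may assume that $Z$ is nonempty.

\medskip\noindent\textbf{Step 1: branches and tests.}
Write $\Psi_0=\sum_av_av_a^\dagger$, and let $A_i$ and $R_j$ be Kraus operators
of $\mathcal A$ and $R$. Define $K_i(z)x=A_i(x\otimes\xi_z^{\otimes b})$. For a
word $u=(i_1,\dots,i_t)$, let $K_u(z)=K_{i_t}(z)\cdots K_{i_1}(z)$, the empty
word giving the identity. Then
\begin{equation}\label{eq:kraus}
 F_z^{\,t}(X)=(1+|z|^2)^{-bt}\sum_{|u|=t}K_u(z)\,X\,K_u(z)^\dagger .
\end{equation}
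For all choices of $u$, $a$, and $j$, call the vector $K_u(z)v_a$ a
\emph{branch} and the linear functional $\lambda_wR_jK_u(z)$ a \emph{test}.
Their entries are polynomials in $z$ and $w$. By~\eqref{eq:kraus} and (F1), the
range of $\Psi_t(P_z)$ is spanned by the vectors $K_u(z)v_a$ with $|u|=t$, and
the range of $R(F_z^{\,t}(xx^\dagger))$ by the vectors $R_jK_u(z)x$ with
$|u|=t$. Together with (F3), this gives:
\begin{itemize}
\item[(a)] $M_z$ is spanned by the branches evaluated at $z$;
\item[(b)] for the target $P_z$, a unit vector is locked on $P_w$ if and only
if every test, evaluated at $(z,w)$, vanishes on it.
\end{itemize}

\noindent\textbf{Step 2: a nonzero determinant.}
Choose $z_0\in Z$ so that $r=\dim M_{z_0}\ge1$ is as large as possible, and
choose any $w_0\ne\bar z_0$. By (a), there are branches $x_1,\dots,x_r$ whose
values at $z_0$ form a basis of $M_{z_0}$. By (b) and part~2 of
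Lemma~\ref{lem:lock}, the tests at $(z_0,w_0)$ have no common zero in $M_{z_0}$
other than $0$. So some $r$ of them, $\ell_1,\dots,\ell_r$, restrict to a basis
of the dual of $M_{z_0}$. The polynomial
\begin{equation}\label{eq:det}
 p(z,w)=\det\bigl[\,\ell_k(z,w)\,x_m(z)\,\bigr]_{k,m=1}^{r}
\end{equation}
therefore satisfies $p(z_0,w_0)\ne0$.

\medskip\noindent\textbf{Step 3: the determinant vanishes on learned targets.}
Let $z\in Z$ and $w=\bar z$. The matrix in~\eqref{eq:det} is a composition
$\C^r\to M_z\to\C^r$, with the first map given by the branches and the second
by the tests. By (b) and part~1 of Lemma~\ref{lem:lock}, the second map has a
nonzero kernel. The rank is thus at most $\dim M_z-1\le r-1$, and so
\[
 p(z,\bar z)=0\qquad\text{for every }z\in Z .
\]
Finally, $p(\mu+\ii\nu,\mu-\ii\nu)$ is a nonzero polynomial in $\mu$ and $\nu$,
because it comes from $p$ by an invertible linear change of variables. Its
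zeros in $\mathbb R^2$ form a set of measure zero, and hence so does $Z$.
\end{proof}

\begin{remark}[An example]
Let Alice start from $\ket0\bra0$ and replace her qubit by Bob's copy in every
round, so that $K_i(z)=\xi_z\bra i$ for $i=0,1$. The branches $\ket0,\xi_z$ and
the tests $\lambda_w,\lambda_wK_0(z)$ give
\[
 p(z,w)=\det\begin{pmatrix}-w&z-w\\ z-w&z-w\end{pmatrix}=z(w-z).
\]
Here $p(z,\bar z)=0$ exactly for real $z$, and these are indeed the $P_z$ that
this rule learns.
\end{remark}

\paragraph{Consequence for Nash convergence.}
Following~\cite{VX}, say that Bob's rule \emph{retains} his dominant strategy
if he never leaves it once he plays it, regardless of his memory and of Alice's
play. The deduction in \cite[Corollary~6.10]{VX} now applies to almost every
game.

\begin{corollary}\label{cor:games}
Consider autonomous uncoupled dynamics for the qubit games $G_P$ in which Alice
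uses a finite-memory learner and Bob retains his dominant strategy. For almost
every $P$, there is an initial profile from which play in $G_P$ does not
converge to the Nash equilibrium.
\end{corollary}

\begin{proof}
Give Alice the same initial strategy in all games, and start Bob at $P$ in
$G_P$. Bob stays at $P$, and by uncoupledness Alice runs the same learner in
every game. Convergence to $(P^\top,P)$ means that she learns $P$, which by
Theorem~\ref{thm:barrier} happens only on a set of measure zero.
\end{proof}

\section{Finite Memory Learns One Circle and Finitely Many Points}
\label{sec:circle}

The proof above used a single determinant. Using all of them determines which
families can be learned. A \emph{circle} on the Bloch sphere is a plane section
with more than one point, and it need not be a great circle.

\begin{theorem}[Learnable families]\label{thm:circle}
Let $\mathcal T$ be a set of pure qubit states. Some learner learns every
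member of $\mathcal T$ if and only if $\mathcal T$ is contained in the union of
a circle and a finite set.
\end{theorem}

\begin{proof}
Steps~1 and~2 prove necessity. In them we keep $Z$, $r$, and $x_1,\dots,x_r$
from the proof of Theorem~\ref{thm:barrier}, and we may assume that $Z$ is
infinite. Step~3 proves sufficiency.

\medskip\noindent\textbf{Step 1: conjugation is rational on the learned set.}
Let $\mathcal P$ be the set of determinants~\eqref{eq:det} for all choices of
$r$ tests. The vectors $x_m(z)$ are independent at $z_0$. Their minors are
polynomials, so they are independent for all but finitely many $z$. Discard the
exceptions from $Z$. For each remaining $z\in Z$ these vectors form a basis of
$M_z$, by the maximality of $r$. Steps~2 and~3 of the previous proof then show
that $w=\bar z$ is the one and only common root of the polynomials
$p(z,\cdot)$ with $p\in\mathcal P$.

Let $g$ be the monic greatest common divisor of $\mathcal P$ in $\C(z)[w]$. It
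is a finite sum $g=\sum_kc_kp_k$ with $c_k\in\C(z)[w]$ and $p_k\in\mathcal P$.
Discard also the finitely many poles of the coefficients of $g$ and of the
$c_k$. Since $g$ is monic, long division shows that the quotients $p/g$, for
$p\in\mathcal P$, have no further poles. So at each remaining $z\in Z$, the
roots of $g(z,\cdot)$ are exactly the common roots of the $p(z,\cdot)$. Thus
$g(z,w)=(w-\bar z)^e$, where $e=\deg_wg\ge1$. Comparing coefficients of
$w^{e-1}$ gives a rational function $h$ with
\[
 \bar z=h(z)\qquad\text{for all but finitely many }z\in Z .
\]

\noindent\textbf{Step 2: the rational function has degree one.}
Let $h^*$ be obtained from $h$ by conjugating its coefficients. The function
$h$ is not constant, and $h^*(h(z))=h^*(\bar z)=\overline{h(z)}=z$ at infinitely
many points. So $h^*\circ h$ is the identity. Degrees multiply under
composition, and hence $h(z)=(\alpha z+\beta)/(\gamma z+\delta)$. The equation
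$\bar z=h(z)$ now gives
\[
 \gamma|z|^2+\delta\bar z-\alpha z-\beta=0 .
\]
The entries of $P_z$ are proportional to $1,\bar z,z,|z|^2$, so this says that
$\Tr[CP_z]=0$ for a fixed matrix $C\ne0$. Replacing $C$ by whichever of
$C+C^\dagger$ and $\ii(C-C^\dagger)$ is nonzero, we may take $C$ Hermitian. The
equation is then a nontrivial real affine condition on the Bloch vector. It has
infinitely many solutions on the sphere, so it defines a circle.

\medskip\noindent\textbf{Step 3: a learner for a circle and a finite set.}
Any circle consists of the rays of $V\xi_z$ with $|z|=s$, for some unitary $V$
and some $0<s\le1$. The invertible contraction
\[
 T=\overline V\begin{pmatrix}0&1\\ s^2&0\end{pmatrix}V^\dagger
 \qquad\text{satisfies}\qquad
 T\,V\xi_z=z\,\overline{V\xi_z}\quad\text{for }|z|=s .
\]
Hence $TPT^\dagger$ is a positive multiple of $P^\top$ for every $P$ on the
circle.

Let $Q_1,\dots,Q_L$ be the distinct members of the finite set. We place the
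guess-and-test rule of \cite[Section~5]{VX} in front of a
repeat-until-success loop like that of~\cite{MSM}. Alice holds a strategy qubit
and a label in $\{1,\dots,L+2\}$, initially $1$, and receives one copy per
round.
\begin{itemize}
\item At label $k\le L$, she measures the copy with $\{Q_k,I-Q_k\}$. On the
first outcome she sets her strategy to $Q_k^\top$. On the second she increases
the label by one.
\item At label $L+1$, she measures the copy with the Kraus operators $T$ and
$(I-T^\dagger T)^{1/2}$. On the first outcome she adopts the resulting qubit as
her strategy and increases the label by one. On the second she changes nothing.
\item At label $L+2$, she changes nothing.
\end{itemize}
If the target is $Q_j$, each label below $j$ is left with a fixed positive
probability per round, and the label $j$ is never left. If the target is any
other point of the circle, the same holds with $L+2$ in place of $j$. In both
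cases the probability that Alice holds the transpose of the target tends to
one.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:conclusion}

The finite-memory barrier has an algebraic cause. A pure limit of a learner is
detected by linear equations whose coefficients are polynomial in the
amplitudes, and such equations cannot single out $w=\bar z$. Finite dimension
enters twice: it provides a limit point of the register, and it bounds the
dimension of the reachable subspace. We end with two questions.

\paragraph{Approximate equilibria.}
Lemma~\ref{lem:lock} needs the limit to be exactly pure, so our argument does
not bear on the question, left open in~\cite{VX}, of convergence to approximate
equilibria. How small can the worst-case limiting error be for a register of a
given dimension? The quantitative tools of~\cite{VX} may suit this problem
better than ours.

\paragraph{Higher-dimensional targets.}
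Theorem~\ref{thm:circle} relies on the fact that a nonzero polynomial in one
variable has finitely many roots. For targets in $\C^d$ with $d\ge3$, the
exceptional sets can have positive dimension, and it would be interesting to
identify the learnable families in that setting.

\end{document}
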